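# A Short Proof of Lehmann's Optimal Eigenvalue Bounds for Krylov Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a real symmetric matrix, a Krylov subspace that is not invariant, and a real shift that is not a Ritz value. Paige, Parlett and van der Vorst showed that the zeros of the shifted minimum residual polynomial determine Lehmann's optimal eigenvalue intervals. A short, self-contained proof is given, covering the identification of the zeros, the eigenvalue counts and their optimality. It rests on dividing a polynomial by a quadratic factor, a classical device from the theory of orthogonal polynomials. It needs no min-max principle, interlacing theorem, determinant identity or limiting argument. The method is specific to Krylov subspaces generated by one vector.

KEY WORDS  Krylov subspace, minimum residual, harmonic Ritz values, Lehmann intervals, quasi-orthogonal polynomials

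## 1. Introduction

After $j$ steps of the Lanczos process we know how a symmetric matrix $A$ acts on a Krylov subspace of dimension $j$. Lehmann [6,7] determined what information of this kind guarantees about the eigenvalues on either side of a point $\mu$. Paige, Parlett and van der Vorst [10] recognized the ends of his intervals in the zeros of the minimum residual (MR) polynomial for $A-\mu I$. They named these zeros, studied earlier in [2,8], *harmonic Ritz values*. Our subject is the theorem in Section 7 of [10], together with the description of the zeros in Section 5 of that paper.

The existing treatments use a different tool for each part. In [10] a determinant calculation identifies the zeros with the eigenvalues of a pencil, and the inclusion and optimality statements are quoted from Lehmann. The shortest derivation of the inclusion known to us follows Maehly and is presented by Beattie [1, §2]. It applies the min-max principle to $(A-\mu I)^{-1}$, and must be modified if $\mu$ is an eigenvalue. Optimality can be drawn from Kahan's bordered matrix [11, Ch. 10]. For this one first finds the spectrum of that matrix, by determinants in [10, §7] or by block eliminations in [1, §3], and then deals with its extra eigenvalue at $\mu$.

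Here one lemma gives both the inclusion and its optimality. Take $\mu=0$. The harmonic Ritz values and the origin cut the real line into $j+1$ gaps, if the two unbounded pieces are counted as one. We show that a symmetric matrix consistent with the Lanczos data has an eigenvalue at every cut, or else an eigenvalue in every gap. For $A$ this gives Lehmann's counts. A consistent matrix of order $j+1$ has no eigenvalues to spare, and this gives optimality. The only eigenvalue theory required is that a symmetric matrix has an orthonormal basis of eigenvectors.

The ingredients are old. Dividing out two consecutive zeros is the classical way to show that the support of a measure meets each gap between zeros of an orthogonal polynomial; see Szegő [13, §§3.3, 3.41]. Our polynomial $q$ is quasi-orthogonal in the sense of M. Riesz [12], and the separation properties of such polynomials belong to the same classical theory. The bordered matrix is Kahan's, and is also the one Golub [3] uses for Gauss–Radau quadrature. The passage from a zero of the residual polynomial to a harmonic Ritz vector is known as well; see [4,9]. What we have not seen elsewhere is the resulting proof of Lehmann's theorem, in which the factoring argument is applied to all consistent matrices at once, so that optimality becomes a count. Lehmann's bounds also hold for arbitrary subspaces [1,5]. That version is not the one stated in [10], and we do not prove it.

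Section 2 fixes the notation, Section 3 proves the lemma, and Section 4 deduces the theorem. Section 5, which the theorem does not need, recovers from the same argument the other characterizations and the monotonicity found in [10].

## 2. Notation and Completions

Let $A$ be real, symmetric and $n\times n$, let $b\in\mathbb R^n$, and put $\mathcal K^j\equiv\operatorname{span}\{b,Ab,\dots,A^{j-1}b\}$. Fix $j\ge1$ with

$$\dim\mathcal K^{j+1}=j+1. \tag{2.1}$$

Orthonormalizing $b,Ab,\dots,A^jb$ gives the Lanczos vectors $v_1,\dots,v_{j+1}$. With $V_j\equiv[v_1,\dots,v_j]$ and $T_j\equiv V_j^tAV_j$ we have

$$AV_j=V_jT_j+\beta v_{j+1}e_j^t,\qquad V_j^tA^2V_j=T_j^2+\beta^2e_je_j^t, \tag{2.2}$$

where $\beta=\beta_{j+1}>0$ and $e_j$ is the last column of the $j\times j$ identity. The eigenvalues of $T_j$ are the Ritz values. Fix a real shift $\mu$ such that

$$T_j-\mu I\ \text{ is nonsingular.} \tag{2.3}$$

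Assumptions (2.1) and (2.3) are also made in [10]. We allow $\mu$ to be an eigenvalue of $A$.

The Lanczos data do not distinguish $A$ from any other symmetric matrix with the same action on $\mathcal K^j$. By a *completion* we mean a symmetric operator $B$, on $\mathbb R^n$ or on a subspace containing $\mathcal K^{j+1}$, such that $Bu=Au$ for all $u\in\mathcal K^j$. Thus $A$ itself is a completion. By induction $B^kb=A^kb$ for $k\le j$, so (2.1) gives

$$\varphi(B)b=\varphi(A)b\ne0\quad\text{for every nonzero polynomial }\varphi\text{ of degree at most }j. \tag{2.4}$$

The MR residual $r$ is the shortest vector of the form $b-(A-\mu I)x$ with $x\in\mathcal K^j$. Hence

$$r=p(A-\mu I)b\ \perp\ (A-\mu I)\mathcal K^j,\qquad p(0)=1,\quad \deg p\le j. \tag{2.5}$$

This defines the *MR polynomial* $p$, which is unique by (2.1).

Subtracting $\mu I$ from $A$ does the same to $T_j$ and to every completion, and leaves $\mathcal K^j$, the Lanczos vectors and $\beta$ unchanged. **We therefore take $\mu=0$, except in the statement of the theorem.**

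## 3. The Zeros of the Minimum Residual Polynomial

The degree of $p$ is exactly $j$. Otherwise $r=V_jc$ for some $c$, and $T_jc=(AV_j)^tr=0$ forces $r=0$, contrary to (2.4). So

$$q(\lambda)\equiv\lambda\,p(\lambda)$$

has degree $j+1$. For every completion $B$,

$$q(B)b=Br\ \perp\ \mathcal K^j, \tag{3.1}$$

because $u^tBr=(Bu)^tr=(Au)^tr=0$ for $u\in\mathcal K^j$.

**Lemma.** *Under (2.1) and (2.3), the zeros of $q$ are real and simple, say $z_0<z_1<\dots<z_j$. Call the $j+1$ disjoint sets*

$$(z_0,z_1),\ \dots,\ (z_{j-1},z_j),\qquad \mathbb R\setminus[z_0,z_j]$$

*the gaps, and let $B$ be any completion.*

*(a) If $Br=0$, every $z_k$ is an eigenvalue of $B$.*

*(b) If $Br\ne0$, every gap contains an eigenvalue of $B$.*

**Proof.** We establish the claim about the zeros separately in each case.

(a) Write $b$ as a sum of eigenvectors of $B$ belonging to distinct eigenvalues $\lambda_1,\dots,\lambda_d$. Then $\varphi(B)b=0$ exactly when $\varphi$ vanishes at all the $\lambda_k$. So $d\ge j+1$ by (2.4). Since $q(B)b=0$ and $\deg q=j+1$, the $\lambda_k$ are precisely the zeros of $q$, each of them simple.

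(b) Let $q=gh$, where $g$ is any monic real quadratic factor, and put $u=h(B)b$. As $\deg h=j-1$ we have $u\in\mathcal K^j$, so by (3.1)

$$g(B)u=Br\ne0,\qquad u^tg(B)u=0. \tag{3.2}$$

For a semidefinite $G$, the equation $u^tGu=0$ implies $Gu=0$. Hence $g(B)$ is indefinite, that is, *$g$ takes both signs on the eigenvalues of $B$.*

A nonreal zero $z$ of $q$, or a multiple real one, would supply a factor $g=(\lambda-z)(\lambda-\bar z)$ that is never negative on $\mathbb R$. So the zeros are real and simple. The factor $(\lambda-z_{k-1})(\lambda-z_k)$ is negative only on $(z_{k-1},z_k)$, and the factor $(\lambda-z_0)(\lambda-z_j)$ is positive only outside $[z_0,z_j]$. Each gap therefore contains an eigenvalue. ∎

## 4. Lehmann's Intervals and Their Optimality

**Theorem** (Lehmann [6,7]; Paige, Parlett and van der Vorst [10]). *Let $A$ be real symmetric, let $\dim\mathcal K^{j+1}=j+1$, and let the real number $\mu$ not be an eigenvalue of $T_j$.*

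*(i) The MR polynomial for $A-\mu I$ has $j$ distinct real zeros, which may be labelled*

$$\tilde\theta_{-\ell}<\dots<\tilde\theta_{-1}<0<\tilde\theta_1<\dots<\tilde\theta_{j-\ell}$$

*for some $0\le\ell\le j$. They are exactly the eigenvalues of the problem*

$$\big[(T_j-\mu I)^2+\beta^2e_je_j^t\big]s=\tilde\theta\,(T_j-\mu I)s. \tag{4.1}$$

*(ii) The closed interval $J_i$ with ends $\mu$ and $\mu+\tilde\theta_i$ contains at least $|i|$ distinct eigenvalues of $A$ other than $\mu$.*

*(iii) No smaller closed interval carries this guarantee. Indeed, for every closed proper subset $F$ of $J_i$ there is a symmetric $n\times n$ matrix $B$ with $BV_j=AV_j$ that has fewer than $|i|$ eigenvalues in $F$, counted with multiplicity.*

### Justification

Again $\mu=0$.

(i) The zeros are real, simple and nonzero by the lemma. If $\tilde\theta$ is one of them, write $p=(\lambda-\tilde\theta)h$. Then $h(A)b=V_js$ with $s\neq0$, and

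$$(A-\tilde\theta I)V_js=r. \tag{4.2}$$

Multiplying by $(AV_j)^t$ and using (2.2) and (2.5) gives (4.1). Since $T_j$ is nonsingular, (4.1) has at most $j$ eigenvalues, so we have found them all.

(ii) The interval $J_i$ consists of $|i|$ gaps, $|i|$ zeros of $p$, and the origin. Apply the lemma to $B=A$. Either case gives the required eigenvalues.

(iii) The set $J_i\setminus F$ is nonempty and relatively open in $J_i$, hence infinite. Choose in it a point $\nu$ that is neither a Ritz value nor a zero of $q$, and form

$$C(\nu)\equiv\begin{pmatrix}T_j&\beta e_j\\ \beta e_j^t&\nu+\beta e_j^tf\end{pmatrix},\qquad f\equiv\beta(T_j-\nu I)^{-1}e_j. \tag{4.3}$$

By (2.2) this matrix represents a completion on $\mathcal K^{j+1}$ in the basis $v_1,\dots,v_{j+1}$. It has the eigenvalue $\nu$, with eigenvector $(-f^t,1)^t$.

There are only $j+1$ eigenvalues in all, and $\nu$ is not a zero of $q$, so case (a) of the lemma is impossible. By case (b) each of the $j+1$ gaps holds exactly one eigenvalue, and there are no others. Thus exactly $|i|$ eigenvalues lie in $J_i$, and one of them, $\nu$, is outside $F$. To obtain $B$, extend this completion to $\mathbb R^n$ by $\omega I$ on the orthogonal complement of $\mathcal K^{j+1}$, with any $\omega\notin J_i$. ∎

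### Comments

A small case shows the mechanism. Take $j=2$, $T_2=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $\beta=\sqrt3$, so that $p(\lambda)=1-\lambda^2/4$. The completion of order 3 with corner entry $\alpha$ has characteristic polynomial $\lambda^3-4\lambda-\alpha(\lambda^2-1)$. At $-2,0,2$ this takes the values $-3\alpha,\alpha,-3\alpha$. For $\alpha=0$ the eigenvalues are the three cuts, and for any other $\alpha$ there is one in each gap.

Part (iii) remains true if, as in [10], one admits only matrices whose Lanczos coefficients $\beta_2,\dots,\beta_n$ are all positive. Our $B$ is tridiagonal in an orthonormal basis extending $v_1,\dots,v_{j+1}$. Replace the zeros on its two off-diagonals by a small positive number. This preserves $BV_j$, and the eigenvalues outside the closed set $F$ stay outside.

The lemma depends on the Krylov structure. For $A=\operatorname{diag}(1,1,3,3)$, the subspace spanned by $(1,0,1,0)^t$ and $(0,2,0,1)^t$ has harmonic Ritz values $5/2$ and $13/7$, with no eigenvalue between them. For general subspaces, therefore, the eigenvalues cannot be found one gap at a time.

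## 5. Further Properties of the Harmonic Ritz Values

We keep (2.1), (2.3) and $\mu=0$, and write $\tilde\theta_i^{(j)}$ when the step matters. The following properties, all essentially in [10], now need little work.

**(I) Kahan's matrix.** The eigenvalues of $C(0)$ are $0$ and the $\tilde\theta_i$.

**(II) The inverse.** If $A$ is nonsingular, the $1/\tilde\theta_i$ are the Ritz values of $A^{-1}$ from $A\mathcal K^j$.

**(III) Interlacing.** Each interval $(z_{k-1},z_k)$ contains exactly one eigenvalue of $T_j$. The eigenvalues of $T_{j+1}$ either equal $z_0,\dots,z_j$ or lie one in each gap.

**(IV) Monotonicity.** Suppose (2.1) and (2.3) also hold at a step $m>j$. If $\tilde\theta_i^{(j)}$ exists then so does $\tilde\theta_i^{(m)}$, and it lies strictly between $0$ and $\tilde\theta_i^{(j)}$.

Thus the $i$th harmonic Ritz value on either side of the origin moves inward as the subspace grows. By part (ii) of the theorem it never passes the $i$th distinct eigenvalue of $A$ on that side.

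### Justification

(I) One of the $j+1$ eigenvalues of $C(0)$ is $0$, which lies in no gap. The other $j$ cannot fill $j+1$ gaps, so case (a) of the lemma holds.

(II) The vector $w=AV_js$ in $A\mathcal K^j$ is nonzero, and (4.2) gives $A^{-1}w-w/\tilde\theta=-r/\tilde\theta\perp A\mathcal K^j$. This exhibits $j$ distinct Ritz values from a subspace of dimension $j$.

(III) Let $q=gh$ with $g=(\lambda-z_{k-1})(\lambda-z_k)$, and write $u=h(A)b=V_jc$. Since $h$ has exact degree $j-1$, we have $e_j^tc\ne0$. By (3.1) and (2.2),

$$0=u^tg(A)u=c^tg(T_j)c+\beta^2(e_j^tc)^2 .$$

So $g(T_j)$ has a negative eigenvalue, and $T_j$ has an eigenvalue in $(z_{k-1},z_k)$. These $j$ intervals account for all its eigenvalues. The matrix $T_{j+1}$ represents a completion of order $j+1$, so the second assertion follows from the lemma.

(IV) Let $B$ be the operator on $\mathcal K^{m+1}$ represented by the matrix $C(0)$ of step $m$. It agrees with $A$ on $\mathcal K^m\supseteq\mathcal K^{j+1}$, so it is also a completion for step $j$. With $r$ and $q$ taken at step $j$ we have $Br=Ar=q(A)b\ne0$, because $\deg q\le m$. By case (b), $B$ has at least $|i|$ eigenvalues strictly between $0$ and $\tilde\theta_i^{(j)}$. By (I) these are harmonic Ritz values of step $m$. ∎

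## 6. Conclusions

For a Krylov subspace that is not invariant, and a shift that is not a Ritz value, the MR orthogonality condition leads directly to Lehmann's theorem. Unless a completion annihilates the residual, every real quadratic factor of $\lambda p(\lambda)$ must take both signs on its spectrum. Applied to $A$, this yields the eigenvalue bounds. Applied to completions of order $j+1$, it yields their optimality and Kahan's formulation. Applied to Kahan's matrix from a later step, it yields monotonicity.
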